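# Mean Field Type Control Problems with Nonsmooth Convex Costs and Classical Solutions of Their Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we solve the Bellman equation of convex mean field type control classically, on any horizon, without second derivatives of the costs. The drift is the control, the noise matrix is constant and may be degenerate, and there is no common noise. The costs are convex functionals of random variables with growth of order $p>1$, and the running cost is coercive in the control and Lipschitz in time. One first-order derivative suffices. If the running cost is differentiable in an unconstrained control, all costs may be nondifferentiable in the state and its law. If the costs are differentiable in the state variable and its law, the control may have a convex constraint and a nondifferentiable cost. In both cases the value function is $C^1$, has a continuous second derivative along the noise, and is the only such solution with a lower bound of order $p$. This extends a theorem of Bensoussan, Tai and Yam, which requires bounded second derivatives and uniform convexity in the control. For invertible noise, $p=2$, a uniformly convex control cost with Lipschitz gradient, and mean field costs obeying a weighted Lipschitz bound, we also construct a linear functional derivative that is $C^2$ in space. The master equation holds along characteristics but can fail in the classical sense.

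## 1 Introduction

### 1.1 Background and Approach

In a mean field type control problem, a planner steers a diffusion whose cost depends on its own law. The value function depends on time and on a probability measure, and dynamic programming leads to a Bellman equation in infinite dimension. Differentiating this equation in the measure gives the master equation; see [11].

Global classical solutions were obtained under Lasry–Lions monotonicity by Cardaliaguet, Delarue, Lasry and Lions [10] and by Chassagneux, Crisan and Delarue [12]. For displacement convex or monotone data, see Gangbo and Mészáros [15], Gangbo, Mészáros, Mou and Zhang [16], Bansil, Mészáros and Mou [2], and Jackson and Mészáros [18]. Bensoussan, Graber and Yam [3] developed a control-theoretic method on spaces of random variables.

The closest work to ours is that of Bensoussan, Tai and Yam [6]. Their Theorem 5.1 solves the Bellman equation for a constant, possibly degenerate, noise matrix. It requires bounded continuous second derivatives of all costs, uniform convexity in an unconstrained control, and a bound on the horizon if the costs are only semiconvex. Later extensions allow controlled diffusion [5] and common noise [4]. These works differentiate the optimality system, and so they need at least two derivatives of the costs.

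For rougher costs one has viscosity solutions of the Bellman equation [7, 21, 24] and weak solutions of the master equation [20]. For costs with Lipschitz gradients, de Feo, Święch and Wessels [13] and Święch and Wessels [23] prove $C^{1,1}$ regularity in the state, with the equation understood in the viscosity sense. Many usual costs, such as a standard deviation, an expected shortfall or a maximum of expectations, are not differentiable at all. We know of no earlier global classical solvability theorem for a class of costs containing these.

Our standing assumptions are convexity, growth of order $p$, coercivity in the control and Lipschitz continuity in time (Section 3.2). We prove the following.

1. For any constant noise matrix, the value function is a classical solution if and only if it is differentiable in the initial random variable. This holds if the running cost is differentiable in an unconstrained control, or if both costs are differentiable in the state random variable. Uniqueness needs a lower bound on the solution and no bound on its derivatives (Theorem 5.1).
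2. The semiconvex range of [6] is included (Corollary 5.2). If the running cost is differentiable in an unconstrained control, the equation also holds before the terminal time for any convex lower semicontinuous terminal cost, possibly infinite, provided the problem is feasible (Corollary 5.3).
3. Under Assumptions B of Section 4.4, which include invertible noise but no differentiability of the mean field costs, the usual form of the equation on the Wasserstein space holds at every measure (Corollary 5.4).

The second-order term of our equation is the one used in [6], namely the second derivative in the direction of the noise. Second derivatives in all directions, which are obtained in [6], need not exist under our assumptions. For this reason we do not extend the classical solvability of the master equation; Example 5.6 shows that this is impossible.

The main difficulty is the time derivative. We have no Jacobian flow, and the heat flow on measures is deterministic, so it does not smooth a functional. We rescale a short interval of length $\tau$ to $[0,1]$. The length then appears twice: as a factor of the drift and running cost, and through the noise amplitude $\rho=\sqrt\tau$. We treat these as independent parameters. The slope in the first is close to the Hamiltonian. The value is convex in the second, and its one-sided derivatives differ by $O(\tau)$. The resulting uncertainty in the time derivative is $O(\sqrt\tau)$, and it vanishes because the interval is arbitrarily short.

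Time changes were used by Buckdahn, Cannarsa and Quincampoix [9] to prove Lipschitz and semiconcavity estimates. Deducing differentiability from convexity and a one-sided bound is classical; see [13] and, for deterministic convex problems, [17]. Other borrowed tools are credited where they appear.

### 1.2 Organisation of the Article

Section 2 sets up the calculus. Section 3 formulates the problem and characterises its optimal controls. Section 4 establishes the regularity of the value function, and Section 5 treats the Bellman and master equations. The longer proofs are in the Appendix.

## 2 Calculus in the Space of $L^p$-Random Variables

### 2.1 Functionals and Their Derivatives

Fix $p\in(1,\infty)$ with conjugate exponent $p'$. Let $\mathcal P_p(\mathbb R^d)$ be the $p$-Wasserstein space. We write $\|X\|=(\mathbb E|X|^p)^{1/p}$, and $\langle Z,X\rangle=\mathbb E[Z\cdot X]$ for $Z\in L^{p'}$.

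For a functional $\Phi$ on $\mathcal P_p(\mathbb R^d)$, $\Phi(X)$ is its value at the law of $X$. We call $\Phi$ *convex*, or *differentiable*, if $X\mapsto\Phi(X)$ is convex, or Fréchet differentiable, on $L^p$ of every probability space. Its derivative is $D\Phi(X)\in L^{p'}$ and its subdifferential is $\partial\Phi(X)$. Probability spaces are enlarged whenever needed. The Hilbert space of [6] is the $L^2$ space of $m\otimes\mathbb P$, and $\Phi(X)$ is written $\Phi(X\otimes m)$ there.

The following facts are standard; compare [14, Chapter 4] and [11, Chapter 5].

**Lemma 2.1.** *Let $\mathcal G$ be a sub-$\sigma$-algebra.*

*(a) If $\Phi:\mathcal P_p\to(-\infty,\infty]$ is convex and lower semicontinuous, then $\Phi(\mathbb E[X|\mathcal G])\le\Phi(X)$. If in addition $X$ is $\mathcal G$-measurable and $\Phi(X')\ge\Phi(X)+\langle Z,X'-X\rangle$ for all $\mathcal G$-measurable $X'$, then $\mathbb E[Z|\mathcal G]\in\partial\Phi(X)$.*

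*(b) If $\Phi$ is differentiable, then $D\Phi(X)$ is $\sigma(X)$-measurable.*

*(c) If $\Phi$ is convex and $|\Phi(X)|\le c(1+\|X\|^p)$, then*
$$|\Phi(X)-\Phi(X')|\le C(1+\|X\|+\|X'\|)^{p-1}\|X-X'\|.$$

### 2.2 Second-Order Derivative and Itô's Formula

Fix an arbitrary $n\times n$ matrix $\eta$. With $N$ a standard Gaussian vector independent of $X$, set
$$\Delta_\eta\Phi(X)=\lim_{\epsilon\to0}\frac1\epsilon\big\langle D\Phi(X+\epsilon\eta N)-D\Phi(X),\eta N\big\rangle. \tag{2.1}$$
This limit is the definition of $\langle D_X^2\Phi(X)(\eta N),\eta N\rangle$ in [6, Section 2.4].

**Definition 2.2.** $\mathcal C$ is the class of continuous functions $\Phi$ on $[0,T)\times\mathcal P_p(\mathbb R^n)$ for which $\partial_t\Phi$, $D\Phi$ and $\Delta_\eta\Phi$ exist everywhere and are continuous in $(t,X)\in[0,T)\times L^p$. For $D\Phi$, continuity refers to the norm of $L^{p'}$.

**Lemma 2.3 (Itô's Formula).** *Let $w$ be a Wiener process for a filtration $(\mathcal F_s)$, let $X,\alpha\in L^p$ be $\mathcal F_t$-measurable, and put $X_s=X+(s-t)\alpha+\eta(w_s-w_t)$. For $\Phi\in\mathcal C$ and $s\in[t,T)$,*
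$$\frac d{ds}\Phi(s,X_s)=\Big(\partial_t\Phi+\frac12\Delta_\eta\Phi\Big)(s,X_s)+\langle D\Phi(s,X_s),\alpha\rangle.$$

Both lemmas are proved in Section 6.1.

## 3 Formulation and Characterisation of the Control Problem

### 3.1 Problem Formulation

Let $K\subset\mathbb R^n$ be nonempty, closed and convex. Let $w$ be an $n$-dimensional Wiener process for a filtration $(\mathcal F_s)$, and let $X\in L^p$ be $\mathcal F_t$-measurable. A *control* is an adapted $K$-valued element $v$ of $L^p(t,T;L^p)$. Its state is
$$X_s=X+\int_t^sv_r\,dr+\eta(w_s-w_t). \tag{3.1}$$
Given $L:[0,T]\times\mathcal P_p(\mathbb R^{2n})\to\mathbb R$ and $G:\mathcal P_p(\mathbb R^n)\to\mathbb R$, define
$$J(t,X;v)=\int_t^TL(s,X_s,v_s)\,ds+G(X_T),\qquad V(t,X)=\inf_vJ(t,X;v). \tag{3.2}$$
The Hamiltonian is
$$\mathcal H(t,X,Z)=\inf\big\{L(t,X,\alpha)+\langle Z,\alpha\rangle:\ \alpha\in L^p,\ \alpha\in K\text{ a.s.}\big\}. \tag{3.3}$$
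The model of [6] has $p=2$, $K=\mathbb R^n$, $L=\mathbb E\,l(X,v)+F(X)$ and $G=\mathbb E\,h(X)+F_T(X)$.

### 3.2 Assumptions

Unless stated otherwise, the following hold with constants $c,\gamma>0$.

**A(i)** $L(t,\cdot,\cdot)$ and $G$ are convex.

**A(ii)** $|L(t,X,v)|\le c(1+\|X\|^p+\|v\|^p)$ and $|G(X)|\le c(1+\|X\|^p)$. For $K$-valued $v$,
$$L(t,X,v)\ge\gamma\|v\|^p-c(1+\|X\|^p).$$

**A(iii)** $|L(t,X,v)-L(t',X,v)|\le c|t-t'|(1+\|X\|^p+\|v\|^p)$.

No strict convexity is required, and the lower bound in A(ii) is automatic if $K$ is bounded. The next assumption is made only where it is named.

**(D)** There is a subspace $E\subset\mathbb R^n$ with $K+E=K$ such that $L$ is differentiable in $v$ along $E$-valued increments, while $L$ and $G$ are differentiable in $X$ along $E^\perp$-valued increments.

For $E=\mathbb R^n$, (D) imposes nothing on the dependence on $X$. An example with $p=2$ is
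$$L=\tfrac12\|v\|^2+\|X-\mathbb EX\|,\qquad G=\max_{i\le k}\mathbb E\,h_i(X),$$
where the $h_i$ are convex with quadratic growth. For $E=\{0\}$, (D) imposes nothing on $K$ or on the dependence on $v$, so bang-bang problems are allowed.

By Lemma 2.1(a), the infimum in (3.3) can be restricted to $\sigma(X,Z)$-measurable $\alpha$. By coercivity it is attained, and the minimisers are bounded when $(X,Z)$ is bounded. Hence $\mathcal H$ is continuous and depends only on $t$ and the law of $(X,Z)$.

### 3.3 Optimality Principle and Rescaling

**Lemma 3.1.** *$V(t,X)$ depends only on $t$ and the law of $X$, and not on the filtered space. For $t\le b\le T$,*
$$V(t,X)=\inf_v\Big\{\int_t^bL(s,X_s,v_s)\,ds+V(b,X_b)\Big\}. \tag{3.4}$$

*Proof.* Let $\mathcal G_s=\sigma(X,\,w_r-w_t:t\le r\le s)$. Later increments of $w$ are independent of $\mathcal F_s$, so $\bar v_s=\mathbb E[v_s|\mathcal G_T]$ equals $\mathbb E[v_s|\mathcal G_s]$. Thus $\bar v$ is a control, with state $\mathbb E[X_s|\mathcal G_T]$. By Lemma 2.1(a) it costs no more than $v$. The infimum over $(\mathcal G_s)$-adapted controls depends only on $t$ and the law of $X$. Minimising first over $v|_{[b,T]}$ now gives (3.4). ∎

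Let $B$ be a Wiener process for a filtration on $[0,1]$, and let $X$ be measurable at time $0$. For $0\le\tau\le b\le T$, $\rho\in\mathbb R$ and a control $v$ on $[0,1]$, put
$$\begin{aligned}
X_r&=X+\tau\int_0^rv_s\,ds+\rho\eta B_r,\\
J_b(\tau,\rho,X;v)&=\tau\int_0^1L(b-\tau+\tau r,X_r,v_r)\,dr+V(b,X_1).
\end{aligned} \tag{3.5}$$
Let $\Psi_b(\tau,\rho,X)=\inf_vJ_b(\tau,\rho,X;v)$. Brownian scaling and Lemma 3.1 give
$$V(b-\tau,X)=\Psi_b(\tau,\sqrt\tau,X). \tag{3.6}$$

### 3.4 Necessary and Sufficient Condition of Optimality

The following is the convex maximum principle, in the spirit of Bismut [8]. It is proved in Section 6.2.

**Proposition 3.2.** *A control $v$ is optimal if and only if there are adapted $\xi,\pi\in L^{p'}(t,T;L^{p'})$ and an $\mathcal F_T$-measurable $\zeta\in\partial G(X_T)$ such that, with $Z_s=\mathbb E[\zeta+\int_s^T\xi_r\,dr\,|\,\mathcal F_s]$, almost everywhere*
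$$(\xi_s,\pi_s)\in\partial L(s,X_s,v_s),\qquad(\pi_s+Z_s)\cdot(y-v_s)\ge0\quad\text{for all }y\in K. \tag{3.7}$$
*In that case $Z_s\in\partial V(s,X_s)$ for every $s\in[t,T]$.*

## 4 Regularity of the Value Function and Its Derivatives

We write $M=1+\|X\|$.

### 4.1 Growth

**Proposition 4.1 (Bounds).** *There are $C$ and $\tau_0\in(0,1]$, depending only on $n,p,T,\eta,K,c,\gamma$, with the following properties.*

*(a) $V(t,\cdot)$ is convex, $|V(t,X)|\le CM^p$, and $|V(t,X)-V(t',X)|\le CM^p|t-t'|^{1/2}$.*

*(b) For $0<\tau\le\min(\tau_0,b)$ and $|\rho|\le1$, $\Psi_b$ is convex in $(\rho,X)$ and $|\Psi_b|\le CM^p$. The infimum is attained, and every minimiser satisfies $\int_0^1\|v_r\|^pdr\le CM^p$.*

*(c) Problem (3.2) has an optimal control. Every optimal control satisfies $\|X_s\|+\|v_s\|\le CM$ for almost every $s$.*

The proof is in Section 6.3. Neither it nor the proof of the next proposition uses A(iii), so both results also hold for $L$ piecewise constant in time.

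### 4.2 First-Order Derivative

**Proposition 4.2 (Differentiability in $X$).** *Under (D), $V(t,\cdot)$ is differentiable for every $t<T$.*

*Proof.* Write $\delta^2\Phi(X;Y)=\Phi(X+Y)+\Phi(X-Y)-2\Phi(X)$. If $\Phi$ is convex and $Z\in\partial\Phi(X)$, then
$$0\le\Phi(X+Y)-\Phi(X)-\langle Z,Y\rangle\le\delta^2\Phi(X;Y).$$
It therefore suffices to prove $\delta^2V(t,X;Y)=o(\|Y\|)$. Since this expression is convex in $Y$, we may treat $E$-valued and $E^\perp$-valued $Y$ separately. Take $\mathcal F_t$ to be the $\sigma$-algebra of the given space, add an independent Wiener process, and let $v$ be optimal for $(t,X)$.

If $Y$ is $E^\perp$-valued, use $v$ from $X\pm Y$. This gives
$$\delta^2V(t,X;Y)\le\int_t^T\delta_X^2L(s,X_s,v_s;Y)\,ds+\delta^2G(X_T;Y).$$
The right side is $o(\|Y\|)$ by (D), Lemma 2.1(c) and dominated convergence.

If $Y$ is $E$-valued, let $0<\kappa\le\min(1,T-t)$ and use $v\mp\kappa^{-1}Y\mathbf 1_{[t,t+\kappa]}$ from $X\pm Y$. These controls are $K$-valued. Their states stay within $\|Y\|$ of $X_s$ and equal it after time $t+\kappa$. Hence
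$$\delta^2V(t,X;Y)\le\int_t^{t+\kappa}\delta_v^2L(s,X_s,v_s;Y/\kappa)\,ds+C\kappa\big(M+\|Y\|/\kappa\big)^{p-1}\|Y\|. \tag{4.1}$$
For fixed $\kappa$ the integral is $o(\|Y\|)$. Divide by $\|Y\|$, let $Y\to0$, and then let $\kappa\to0$. ∎

### 4.3 Time Derivative and Second-Order Derivative

The next result is the central step. It uses no differentiability of the costs.

**Proposition 4.3.** *Suppose that $V(t,\cdot)$ is differentiable for every $t<T$. Then $V\in\mathcal C$, and at every point of $[0,T)\times L^p$,*
$$\tfrac12\Delta_\eta V(t,X)=-\partial_tV(t,X)-\mathcal H(t,X,DV(t,X)). \tag{4.2}$$

The proof is in Section 6.3.

### 4.4 Linear Functional Derivative

Consider the following special case. It satisfies A(i)–A(iii), and (D) with $E=\mathbb R^n$.

**B(i)** $p=2$, $K=\mathbb R^n$, $\eta$ is invertible, and $L=\mathbb E\,l(X,v)+F(X)$.

**B(ii)** $|l(x,v)|\le c(1+|x|^2+|v|^2)$, the function $l(x,v)-\frac\lambda2|v|^2$ is convex for some $\lambda>0$, and $l_v$ exists and is Lipschitz in $v$, uniformly in $x$.

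**B(iii)** Each of $\Phi=F,G$ is convex and satisfies
$$|\Phi(X)-\Phi(X')|\le c\,\mathbb E\big[(1+|X|+|X'|+\|X\|+\|X'\|)\,|X-X'|\big].$$

Put $H(x,z)=\min_v\{l(x,v)+z\cdot v\}$.

**Proposition 4.4.** *Under B(i)–B(iii), $V(t,\cdot)$ has a linear functional derivative $U(t,x,m)=\frac{dV}{d\nu}(t,m)(x)$ for $t<T$. The functions $U$, $D_xU$ and $D_x^2U$ are continuous on $[0,T)\times\mathbb R^n\times\mathcal P_2$. Locally uniformly in $(t,m)$,*
$$|D_xU|\le C(1+|x|),\qquad|D_x^2U|\le C(1+|x|)^{3/2}.$$
*If $X$ has law $m$, then*
$$DV(t,X)=D_xU(t,X,m),\qquad\Delta_\eta V(t,X)=\int\operatorname{tr}\big(\eta\eta^\top D_x^2U(t,x,m)\big)\,dm(x). \tag{4.3}$$

The proof is in Section 6.3.

## 5 Bellman and Master Equations

### 5.1 Bellman Equation

The Bellman equation is
$$\partial_t\Phi(t,X)+\tfrac12\Delta_\eta\Phi(t,X)+\mathcal H(t,X,D\Phi(t,X))=0\quad(t<T),\qquad\Phi(T,\cdot)=G. \tag{5.1}$$
A *classical solution* is continuous on $[0,T]\times\mathcal P_p$, belongs to $\mathcal C$, and satisfies (5.1) at every point.

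**Theorem 5.1.** *Let $T>0$ and $\eta$ be arbitrary, and assume A(i)–A(iii).*

*(a) $V$ is a classical solution of (5.1) if and only if $V(t,\cdot)$ is differentiable for every $t<T$. In particular, it is a classical solution under (D).*

*(b) Every classical solution with $\Phi(t,X)\ge-C(1+\|X\|^p)$ for some $C$ equals $V$.*

Part (a) follows from Propositions 4.1–4.3. Part (b) is proved in Section 6.4.

Semiconvex costs reduce to convex ones by adding a quadratic form to the value function. Related changes of variables are used in [1].

**Corollary 5.2 (Semiconvex Costs).** *Let $p=2$ and $K=\mathbb R^n$. In place of A(i)–A(iii), let $L$ be independent of $t$ and differentiable in $v$, and let $|L|$ and $|G|$ grow at most quadratically. Suppose that, for some $a,a_T\ge0$ and $\lambda>a_TT+aT^2/2$, the functionals*
$$L_0=L-\tfrac\lambda2\|v\|^2+\tfrac a2\|X\|^2\qquad\text{and}\qquad\widehat G=G+\tfrac{a_T}2\|X\|^2$$
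*are convex. Then $V$ is the unique classical solution of (5.1) with a quadratic lower bound.*

*Proof.* Let $\omega=\sqrt{a/\lambda}$ and
$$y(t)=\cos\omega(T-t)-\frac{a_T}{\lambda\omega}\sin\omega(T-t),$$
with the limiting formula if $a=0$. On $[0,T]$ we have $y\ge1-(aT^2/2+a_TT)/\lambda>0$. So $k=\lambda y'/y$ is smooth, $-k'=a+k^2/\lambda$ and $k(T)=a_T$. Define
$$\begin{aligned}
\widehat L&=L-\tfrac{k'}2\|X\|^2-k\langle X,v\rangle-\tfrac k2\operatorname{tr}\eta\eta^\top\\
&=L_0+\tfrac\lambda2\big\|v-\tfrac k\lambda X\big\|^2-\tfrac k2\operatorname{tr}\eta\eta^\top.
\end{aligned}$$
Convexity gives $L_0\ge-C(1+\|X\|+\|v\|)$, so $(\widehat L,\widehat G)$ satisfies A(i)–A(iii) and (D). By Itô's formula its cost is $J+\frac{k(t)}2\|X\|^2$. Substitution shows that $\Phi$ solves (5.1) exactly when $\Phi+\frac k2\|X\|^2$ solves the equation for $(\widehat L,\widehat G)$. Theorem 5.1 now applies. ∎

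The hypotheses of [6, Theorem 5.1] imply those of Corollary 5.2, with $a=(c'+c_l')_+$ and $a_T=(c_T'+c_h')_+$ in the notation of that paper.

**Corollary 5.3 (Terminal Constraints).** *Let $K=\mathbb R^n$, and let $L$ satisfy A(i)–A(iii) and be differentiable in $v$. Let $G:\mathcal P_p\to(-\infty,\infty]$ be convex and lower semicontinuous. Suppose $V(t_*,X_*)<\infty$ for one pair with $t_*<T$. Then $V$ is finite on $[0,T)\times\mathcal P_p$, belongs to $\mathcal C$, and satisfies the differential equation in (5.1).*

*Proof.* Lemma 3.1 holds with the same proof. An affine minorant on one atomless space gives $G\ge-C(1+\|X\|)$. Let $\max(t_*,T-\tau_0)\le b<T$. The lower estimate of the running cost in the proof of Proposition 4.1 then gives $V(b,X)\ge-CM^p$.

Let $v^*$ be a control of finite cost from $(t_*,X_*)$, with state $X^*$. From $(b,X)$, the control $v^*+(X_b^*-X)/(T-b)$ reaches $X_T^*$. Hence $V(b,X)\le C_bM^p$. Apply Theorem 5.1(a) on $[0,b]$ with the convex terminal cost $V(b,\cdot)$, and let $b\uparrow T$. ∎

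Theorem 5.1 and Proposition 4.4 give the equation on the Wasserstein space.

**Corollary 5.4.** *Under B(i)–B(iii), at every $(t,m)\in[0,T)\times\mathcal P_2(\mathbb R^n)$,*
$$\partial_tV(t,m)+\int\Big[\tfrac12\operatorname{tr}\big(\eta\eta^\top D_x^2U(t,x,m)\big)+H\big(x,D_xU(t,x,m)\big)\Big]dm(x)+F(m)=0.$$

### 5.2 Master Equation and Limits of the Results

**Proposition 5.5.** *Assume A(i)–A(iii) and (D). For every $(t,X)$ with $t<T$, the optimality system of Proposition 3.2 has a solution. Every solution satisfies $Z_s=DV(s,X_s)$ for $s\in[t,T)$, and so*
$$DV(t,X)=\mathbb E\Big[DV(s,X_s)+\int_t^s\xi_r\,dr\,\Big|\,\mathcal F_t\Big].$$

*Proof.* Combine Propositions 3.2, 4.1(c) and 4.2. ∎

This identity is the gradient of the master equation, integrated along characteristics. The differential form can fail. In the examples, $\tau=T-t$.

**Example 5.6 (No classical master equation).** Let $p=2$, $n=1$, $K=\mathbb R$, $L=\frac12\|v\|^2$ and $G=|\mathbb EX|$. By Jensen's inequality,
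$$V(t,X)=\min_{\alpha\in\mathbb R}\{\tau\alpha^2/2+|\mathbb EX+\tau\alpha|\}.$$
Thus $D_xU$ is the projection of $\mathbb EX/\tau$ onto $[-1,1]$. It is differentiable neither in time nor in the measure when $|\mathbb EX|=\tau$, whatever $\eta$ is.

**Example 5.7 (Assumption (D) cannot be dropped).** Let $K=\mathbb R^n$ and let $L=\mathbb E\,l(v)$ satisfy A(i)–A(ii), with $l$ not differentiable at $v_0$. Take $G=\beta|\mathbb EX|$, where $\beta$ exceeds the Lipschitz constant of $l$ near $v_0$. For $\mathbb EX$ near $-\tau v_0$,
$$V(t,X)=\min_\alpha\{\tau l(\alpha)+\beta|\mathbb EX+\tau\alpha|\}=\tau\,l(-\mathbb EX/\tau),$$
which is not differentiable. So, for such running costs, $V$ is a classical solution for all convex $G$ of growth $p$ if and only if $l$ is differentiable.

**Example 5.8 (Proposition 4.4 fails for every singular $\eta$).** Let $e$ be a unit vector with $\eta^\top e=0$. Take $p=2$, $K=\mathbb R^n$, $L=\frac12\|v\|^2$ and
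$$G=\max\{\mathbb E(e\cdot X)_+,\ \mathbb E(e\cdot X)_-\}.$$
Then $V(t,\delta_0)=0$. Put $m_\epsilon=(1-\epsilon)\delta_0+\epsilon\mu$. For $\mu=\delta_{\pm2\tau e}$,
$$J\ge\mathbb E\Big[\mathbf 1_{\{X\ne0\}}\Big(2\tau+\int_t^T\big(\tfrac12|v_s|^2\pm e\cdot v_s\big)ds\Big)\Big]\ge\tfrac32\epsilon\tau.$$
When $\mu$ is the average of these two measures, the zero control gives $V(t,m_\epsilon)\le\epsilon\tau$. The derivative at $\epsilon=0$ therefore cannot be affine in $\mu$, and $V$ has no linear functional derivative at $\delta_0$. Theorem 5.1 still applies.

## 6 Appendix

### 6.1 Proof of Statements in Section 2

**Proof of Lemma 2.1.** (a) Take copies $X_1,X_2,\dots$ that are conditionally independent given $\mathcal G$ and have the conditional law of $X$. Their averages converge in $L^p$ to $\mathbb E[X|\mathcal G]$. Convexity and lower semicontinuity give the inequality. For the second assertion, test with $\mathbb E[X'|\mathcal G]$.

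(b) Let $\mathbb E[Y|X]=0$, and take conditionally independent copies $Y_i$ of $Y$ given $X$. The derivative along each $Y_i$ equals the derivative along $Y$, and hence so does the derivative along their averages. These averages tend to $0$ in $L^p$, so $\langle D\Phi(X),Y\rangle=0$.

(c) A convex function bounded in absolute value by $A$ on the ball of radius $2R$ is $2A/R$-Lipschitz on the ball of radius $R$. ∎

**Proof of Lemma 2.3.** The function $\varphi(\epsilon)=\Phi(s,X_s+\epsilon\eta N)$ is even and $C^1$. Hence (2.1) gives $\varphi(\epsilon)=\varphi(0)+\frac{\epsilon^2}2\Delta_\eta\Phi(s,X_s)+o(\epsilon^2)$. Put $Y=X_s+\eta(w_{s+h}-w_s)$. As $h\downarrow0$,
$$\begin{aligned}
\Phi(s,Y)-\Phi(s,X_s)&=\tfrac h2\Delta_\eta\Phi(s,X_s)+o(h),\\
\Phi(s+h,Y)-\Phi(s,Y)&=h\,\partial_t\Phi(s,X_s)+o(h),\\
\Phi(s+h,Y+h\alpha)-\Phi(s+h,Y)&=h\langle D\Phi(s,X_s),\alpha\rangle+o(h).
\end{aligned}$$
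The last two lines use the continuity of $\partial_t\Phi$ and $D\Phi$. Their sum identifies the right derivative. A continuous function with a continuous right derivative is $C^1$. ∎

### 6.2 Proof of Statements in Section 3

**Proof of Proposition 3.2.** Let $v'$ be a control from $(s,X')$, and let $\delta X$ and $\delta v$ be the differences of the states and controls. Fubini's theorem and conditioning give
$$\int_s^T\langle\xi_r,\delta X_r\rangle dr+\langle\zeta,\delta X_T\rangle=\langle Z_s,X'-X_s\rangle+\int_s^T\langle Z_r,\delta v_r\rangle dr. \tag{6.1}$$
If (3.7) holds, the subgradient inequalities and (6.1) yield
$$J(s,X';v')-J(s,X_s;v)\ge\langle Z_s,X'-X_s\rangle.$$
So $v$ is optimal from every $(s,X_s)$, and $Z_s\in\partial V(s,X_s)$ by Lemma 2.1(a).

Conversely, let $v$ be optimal. The functional
$$(x,\alpha,y)\mapsto\int_t^TL(s,x_s,\alpha_s)\,ds+G(y)$$
is convex and continuous on $L^p(t,T;L^p)^2\times L^p$. The triple $(X_\cdot,v,X_T)$ minimises it over the convex set of triples given by (3.1). Hence it has a subgradient $(\xi,\pi,\zeta)$ there that is nonnegative on all admissible differences.

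Varying $y$ gives $\zeta\in\partial G(X_T)$. Varying $(x,\alpha)$ on short intervals at Lebesgue points gives $(\xi_s,\pi_s)\in\partial L(s,X_s,v_s)$ almost everywhere. By Lemma 2.1(a), we may condition $(\xi_s,\pi_s)$ on $\mathcal F_s$ and $\zeta$ on $\mathcal F_T$. This leaves their pairing with admissible differences unchanged.

By (6.1), $\int_t^T\langle\pi_s+Z_s,v_s'-v_s\rangle ds\ge0$ for every control $v'$. Take $v'=y$ where $(\pi+Z)\cdot(y-v)<0$, and $v'=v$ elsewhere. Letting $y$ range over a countable dense subset of $K$ proves (3.7). ∎

### 6.3 Proof of Statements in Section 4

#### Proof of Proposition 4.1

Let $\tau_0=\min\{1,(\gamma/(2^pc))^{1/p}\}$. Suppose that $V(b,\cdot)$ is convex and $|V(b,X)|\le c_bM^p$, as is the case for $b=T$. Let $0<\tau\le\min(\tau_0,b)$ and $|\rho|\le1$.

In (3.5), put $X_r^0=X+\rho\eta B_r$ and $I=\int_0^1\|v_r\|^pdr$. Then $\|X_r-X_r^0\|\le\tau I^{1/p}$. By A(ii) and the choice of $\tau_0$, the running cost is at least $\tau(\gamma I/2-CM^p)$. A subgradient of $V(b,\cdot)$ at $X_1^0$ has norm at most $CM^{p-1}$, so
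$$V(b,X_1)\ge V(b,X_1^0)-CM^{p-1}\tau I^{1/p}.$$
Young's inequality gives
$$J_b(\tau,\rho,X;v)-V(b,X_1^0)\ge\tau\big(\tfrac\gamma4I-CM^p\big).$$
For a fixed constant control in $K$, the left side is at most $C\tau M^p$.

Thus $J_b$ is convex, continuous and coercive on a closed convex subset of a reflexive space. It has a minimiser, every minimiser satisfies $I\le CM^p$, and
$$|\Psi_b(\tau,\rho,X)-V(b,X_1^0)|\le C\tau M^p.$$
Since $J_b$ is jointly convex in $(\rho,X,v)$, $\Psi_b$ is convex in $(\rho,X)$. By (3.6) and Lemma 2.1(c), $V(b-\tau,\cdot)$ is convex and
$$|V(b-\tau,X)-V(b,X)|\le CM^p\sqrt\tau.$$

The constant $C$ depends on $c_b$, but $\tau_0$ does not. Finitely many backward steps therefore give a bound $c_b$ that is uniform in $b$. This proves (a) and (b).

Concatenating minimisers gives an optimal control. The restriction of any optimal control to $[s,s+\tau]$ is a minimiser in (3.4). Hence $\int_s^{s+\tau}\|v_r\|^pdr\le C\tau(1+\|X_s\|)^p$ for $\tau\le\tau_0$. Iteration bounds $\|X_s\|$, and Lebesgue differentiation bounds $\|v_s\|$. ∎

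#### Proof of Proposition 4.3

**Step 1. Continuity of $DV$.** For $\|Y\|=r\le1$, convexity gives
$$\langle DV(t',X')-DV(t,X),Y\rangle\le V(t',X'+Y)-V(t',X')-\langle DV(t,X),Y\rangle.$$
As $(t',X')\to(t,X)$, the right side tends to $V(t,X+Y)-V(t,X)-\langle DV(t,X),Y\rangle$, uniformly in $Y$ by Proposition 4.1(a) and Lemma 2.1(c). This limit is $o(r)$. Taking the supremum in $Y$, dividing by $r$ and letting $r\to0$ proves continuity in norm.

Now fix $t_0<T$ and $X_0$. Put $Z_0=DV(t_0,X_0)$ and $\mathcal H_0=\mathcal H(t_0,X_0,Z_0)$. Add an independent Wiener process $B$ to the given space, so that all its random variables are measurable at time $0$. For small $\kappa>0$, let $b=t_0+\kappa<T$ and consider the parameters
$$0\le\tau\le\min(2\kappa,b),\qquad|\rho|\le2\sqrt\kappa,\qquad\|X-X_0\|\le\kappa. \tag{6.2}$$
Below, $C$ is independent of $\kappa$. The symbol $\varepsilon(\kappa)$ denotes quantities that tend to $0$ with $\kappa$, uniformly in (6.2).

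**Step 2. Dependence on $\tau$.** We claim that, in the range (6.2),
$$\big|\Psi_b(\tau',\rho,X)-\Psi_b(\tau,\rho,X)-(\tau'-\tau)\mathcal H_0\big|\le\varepsilon(\kappa)|\tau'-\tau|. \tag{6.3}$$

Let $\alpha$ be a $\sigma(X_0)$-measurable minimiser in (3.3) at $(t_0,X_0,Z_0)$. By Proposition 4.1(b), a single constant $I_0$ bounds $\|\alpha\|^p$ and $\int_0^1\|v_r\|^pdr$ for all minimisers with $\tau>0$ in (6.2).

Take any control obeying this bound. Its state stays within $C\sqrt\kappa$ of $X_0$. Let $\Lambda(\tau)$ be the integral of $L$ in (3.5). By A(iii) and Lemma 2.1(c),
$$|\Lambda(\tau')-\Lambda(\tau)|\le C|\tau'-\tau|,\qquad\Big|\Lambda(\tau)-\int_0^1L(t_0,X_0,v_r)\,dr\Big|\le C\sqrt\kappa.$$
The derivative of $V(b,X_1)$ in $\tau$ is $\langle DV(b,X_1),\int_0^1v_r\,dr\rangle$, and $DV(b,X_1)$ is within $\varepsilon(\kappa)$ of $Z_0$ by Step 1. Set
$$e(v)=\int_0^1\big[L(t_0,X_0,v_r)+\langle Z_0,v_r\rangle\big]dr.$$
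Using $\tau'\Lambda(\tau')-\tau\Lambda(\tau)=(\tau'-\tau)\Lambda(\tau')+\tau(\Lambda(\tau')-\Lambda(\tau))$, we obtain
$$\big|J_b(\tau',\rho,X;v)-J_b(\tau,\rho,X;v)-(\tau'-\tau)e(v)\big|\le\varepsilon(\kappa)|\tau'-\tau|. \tag{6.4}$$

We always have $e(v)\ge\mathcal H_0=e(\alpha)$. Let $v$ be a minimiser at $\tau>0$. Since $J_b(0,\rho,X;\cdot)$ is constant, (6.4) with $\tau'=0$, applied to $v$ and to $\alpha$, gives $e(v)\le\mathcal H_0+2\varepsilon(\kappa)$. At $\tau=0$, the control $\alpha$ is itself a minimiser.

So at each $\tau$ there is a minimiser $v$ obeying the bound $I_0$ with $|e(v)-\mathcal H_0|\le2\varepsilon(\kappa)$. Using it at $\tau'$ gives
$$\Psi_b(\tau',\rho,X)-\Psi_b(\tau,\rho,X)\le(\tau'-\tau)\mathcal H_0+3\varepsilon(\kappa)|\tau'-\tau|.$$
Exchanging $\tau$ and $\tau'$ proves (6.3).

**Step 3. Dependence on $\rho$.** The function $\psi(\rho)=\Psi_b(\kappa,\rho,X_0)$ is convex. Take a minimiser at $\rho=\sqrt\kappa$, with terminal state $X_1$, and use it at $\rho=\sqrt\kappa+\delta$. The running cost changes by at most $C\kappa|\delta|$. Since $V(b,\cdot)$ is differentiable,
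$$\psi(\sqrt\kappa+\delta)-\psi(\sqrt\kappa)\le C\kappa|\delta|+\delta\,d_\kappa+o(|\delta|),\qquad d_\kappa=\langle DV(b,X_1),\eta B_1\rangle.$$
Consequently
$$\partial\psi(\sqrt\kappa)\subset[d_\kappa-C\kappa,\ d_\kappa+C\kappa]. \tag{6.5}$$

**Step 4. The time derivative.** Keep $\kappa$ fixed. Let $t,t'\to t_0$ with $t\ne t'$, and let $X\to X_0$. Put $\tau=b-t$ and $\tau'=b-t'$. By (3.6),
$$\begin{aligned}
\frac{V(t',X)-V(t,X)}{t-t'}&=\frac{\Psi_b(\tau',\sqrt{\tau'},X)-\Psi_b(\tau,\sqrt{\tau'},X)}{\tau'-\tau}\\
&\quad+\frac1{\sqrt{\tau'}+\sqrt\tau}\cdot\frac{\Psi_b(\tau,\sqrt{\tau'},X)-\Psi_b(\tau,\sqrt\tau,X)}{\sqrt{\tau'}-\sqrt\tau}.
\end{aligned}$$
By (6.3), the first term is within $\varepsilon(\kappa)$ of $\mathcal H_0$.

The convex functions $\Psi_b(\tau,\cdot,X)$ converge pointwise to $\psi$, by (6.3) and continuity in $X$. Compare the last difference quotient with the slopes on fixed intervals to the left and right of $\sqrt\kappa$, and then shrink those intervals to $\sqrt\kappa$. This shows that all its cluster points lie in $\partial\psi(\sqrt\kappa)$.

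By (6.5), the upper and lower limits of the left side are therefore both within $\varepsilon(\kappa)+C\sqrt\kappa$ of $\mathcal H_0+d_\kappa/(2\sqrt\kappa)$. They are finite and do not depend on $\kappa$. Letting $\kappa\to0$ shows that they coincide.

Thus the difference quotient has a limit as $(t,t',X)\to(t_0,t_0,X_0)$. Since $(t_0,X_0)$ was arbitrary, $\partial_tV$ exists everywhere and is continuous.

**Step 5. The second derivative.** Apply (6.3) with $\tau=0$, $\tau'=\kappa$, $\rho=\sqrt\kappa$ and $X=X_0$. It gives
$$V(t_0,X_0)=V(t_0+\kappa,X_0+\sqrt\kappa\,\eta N)+\kappa\mathcal H_0+o(\kappa).$$
Let $\varphi(\epsilon)=V(t_0,X_0+\epsilon\eta N)$ and $q=-2(\partial_tV(t_0,X_0)+\mathcal H_0)$. By the continuity of $\partial_tV$,
$$\varphi(\epsilon)=\varphi(0)+\tfrac q2\epsilon^2+o(\epsilon^2).$$
The function $\varphi$ is convex, even and $C^1$. For $\epsilon>0$ and $0<\theta<1$,
$$\frac{\varphi(\epsilon)-\varphi((1-\theta)\epsilon)}{\theta\epsilon^2}\le\frac{\varphi'(\epsilon)}\epsilon\le\frac{\varphi((1+\theta)\epsilon)-\varphi(\epsilon)}{\theta\epsilon^2}.$$
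The outer terms tend to $q(1\mp\theta/2)$ as $\epsilon\to0$. Letting $\theta\to0$ gives $\varphi'(\epsilon)/\epsilon\to q$. Since $\varphi'(0)=0$, this is (4.2). The right side of (4.2) is continuous, so $V\in\mathcal C$. ∎

#### Proof of Proposition 4.4

**Step 1. Subgradients come from convex functions on $\mathbb R^n$.** Let $\Phi$ be $F$ or $G$, let $\|X\|\le R$, and let $\xi\in\partial\Phi(X)$. We show that $\xi\in\partial f(X)$ almost surely for a convex $f$ with $|f(x)|\le C_R(1+|x|^2)$.

Let $\Gamma$ be the support of the law of $(X,\xi)$, and fix $(y_0,q_0)\in\Gamma$ with $|y_0|\le R$. Following Rockafellar [22], set
$$f(x)=\sup\Big\{\sum_{i=0}^kq_i\cdot(y_{i+1}-y_i):\ k\ge0,\ (y_i,q_i)\in\Gamma\ (1\le i\le k),\ y_{k+1}=x\Big\}.$$
Then $f$ is convex, $f(y_0)\ge0$, and $f(x)\ge f(y)+q\cdot(x-y)$ for $(y,q)\in\Gamma$.

To bound one such sum, take disjoint events $A_0,\dots,A_k$ of equal probability $\epsilon\in(0,\delta]$, with $(X,\xi)$ within $\delta$ of $(y_i,q_i)$ on $A_i$. Let $X'$ equal $X$ outside these events and $x$ on $A_k$. On $A_i$ with $i<k$, give it the conditional law that $X$ has on $A_{i+1}$. Then $X'$ has the law of $X''=X\mathbf 1_{A_0^c}+x\mathbf 1_{A_0}$, so
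$$\langle\xi,X'-X\rangle\le\Phi(X'')-\Phi(X).$$
Apply B(iii), divide by $\epsilon$ and let $\delta\to0$. This gives $f(x)\le c(1+3R+|x|)|x-y_0|$. The lower bound follows from $f(x)\ge2f(y_0)-f(2y_0-x)$.

**Step 2. A compact family.** Fix $C_0$. Let $\mathcal S$ be the set of value functions
$$u(s,x)=\inf_v\mathbb E\Big[\int_s^T\big(l(X_r,v_r)+f(r,X_r)\big)dr+g(X_T)\Big],\qquad X_s=x.$$
Here $f$ is piecewise constant in time, and $f(r,\cdot)$ and $g$ are convex and bounded in absolute value by $C_0(1+|x|^2)$.

The value from a random initial state $X$ is $\mathbb E\,u(s,X)$. This follows by conditioning if $X$ takes finitely many values, and by continuity in general. Write $M=1+|x|$. By Propositions 4.1 and 4.2, $u(s,\cdot)$ is convex and differentiable for $s<T$. Uniformly on $\mathcal S$, we have $|u|\le CM^2$ and $|Du|\le CM$, and $u$ is locally Hölder in time.

Let $s\le b<T$ and $\kappa_b=\min(1,T-b)$. By (4.1) and B(ii),
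$$\delta^2u(s,x;y)\le C\big(|y|^2/\kappa+\kappa M|y|\big)\qquad(0<\kappa\le\kappa_b).$$
Take $\kappa=\kappa_b(|y|/M)^{1/2}$ if $|y|\le M$, and use the growth bound otherwise. We get
$$0\le u(s,x+y)-u(s,x)-Du(s,x)\cdot y\le C_b(M+|y|)^{1/2}|y|^{3/2}.$$
By convexity, $(Du(s,x+y)-Du(s,x))\cdot z$ is at most this remainder evaluated at $y+z$. Taking $|z|=|y|$ yields
$$|Du(s,x+y)-Du(s,x)|\le C_b(M+|y|)^{1/2}|y|^{1/2}.$$

The minimiser $\hat v(x,z)$ in $H$ is continuous and grows linearly. So $H$, like $f$, has a local Lipschitz constant of linear growth. Therefore $Q(s,x)=H(x,Du(s,x))+f(s,x)$ satisfies
$$|Q(s,x+y)-Q(s,x)|\le C_b(M+|y|)^{3/2}|y|^{1/2}. \tag{6.6}$$

Let $P_\theta\phi(x)=\mathbb E\,\phi(x+\sqrt\theta\,\eta N)$. On each interval where $f$ is constant in time, apply Proposition 4.3 and then Lemma 2.3 with $\alpha=0$. This gives
$$u(s,\cdot)=P_{b-s}u(b,\cdot)+\int_s^bP_{r-s}Q(r,\cdot)\,dr.$$
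Since $\eta$ is invertible and the second derivatives of the Gaussian kernel have zero integral, (6.6) implies $|D^2P_\theta Q(r,x)|\le C_bM^{3/2}\theta^{-3/4}$. Also $|D^2P_\theta u(b,x)|\le CM\theta^{-1/2}$. Hence $|D^2u|\le CM^{3/2}$, locally uniformly in $s<T$.

The part of the integral with $r-s<\delta$ contributes $O(\delta^{1/4}M^{3/2})$ to $D^2u$. For fixed $\delta$, the other contributions are locally Lipschitz in $(s,x)$, uniformly on $\mathcal S$. Thus $D^2u$ is locally equicontinuous, and so is $Du$ by interpolation.

It follows that the closure $\overline{\mathcal S}$ is compact for locally uniform convergence of $(u,Du,D^2u)$ on $[0,T)\times\mathbb R^n$. Its elements obey the same bounds.

**Step 3. Representation of $DV$.** Let $X$ have law $m$ and let $v$ be optimal from $(t,X)$. It is unique by B(ii). We claim that, with $C_0$ depending only on a bound for $\|X\|$, some $u\in\overline{\mathcal S}$ satisfies
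$$Du(s,X_s)=DV(s,X_s)\qquad(t\le s<T). \tag{6.7}$$

In the proof of Proposition 3.2, apply the sum rule to the two parts of $L$. This gives $\xi=\xi^l+\xi^F$ in $L^2(t,T;L^2)$ with, for almost every $r$,
$$(\xi_r^l,-Z_r)\in\partial(\mathbb E\,l)(X_r,v_r),\qquad\xi_r^F\in\partial F(X_r).$$
Choose step functions $\sigma_k$, with values among such times, for which
$$\int_t^Te_k(r)\,dr\to0,\qquad e_k(r)=\|\xi^F_{\sigma_k(r)}-\xi_r^F\|+\|X_{\sigma_k(r)}-X_r\|.$$
They exist because the expected integral tends to zero when one time is drawn uniformly from each interval of a partition with vanishing mesh.

Let $f^k(r,\cdot)$ be the function from Step 1 for $(X_{\sigma_k(r)},\xi^F_{\sigma_k(r)})$, with $f^k=0$ before time $t$. Let $g$ be the function for $(X_T,\zeta)$, and let $u^k\in\mathcal S$ be the resulting value function. For every $Y\in L^2$,
$$\mathbb E\big[f^k(r,Y)-f^k(r,X_r)\big]\ge\langle\xi_r^F,Y-X_r\rangle-C(1+\|Y\|)e_k(r).$$

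In the problem defining $u^k$, compare an optimal control from $(s,X')$ with the control $v$ from $(s,X_s)$. By (6.1) and Proposition 4.1(c),
$$\mathbb E\,u^k(s,X')-\mathbb E\,u^k(s,X_s)\ge\langle Z_s,X'-X_s\rangle-o(1)$$
for every $\mathcal F_s$-measurable $X'\in L^2$. Any limit point $u$ of $(u^k)$ therefore satisfies $Du(s,X_s)=Z_s$. By Propositions 3.2 and 4.2, this is (6.7).

It follows that $v_s=\hat v(X_s,Du(s,X_s))$, a Borel feedback of linear growth. For such a drift and invertible $\eta$, Girsanov's theorem shows that the law of the state is equivalent to that of the driftless process [19, Chapter 7]. So $X_s$ has full support for $s>t$.

The law of $X_s$ is determined by $(t,m)$. Hence (6.7) for $s\in(t,T)$ determines $Du$ on $(t,T)\times\mathbb R^n$, and by continuity at $s=t$. We may therefore define
$$U(t,x,m)=u(t,x)-u(t,0).$$
The stated bounds and the first identity in (4.3) follow.

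**Step 4. Continuity.** Let $(t_k,m_k)\to(t,m)$ with $t<T$. Realise these laws by $\mathcal F_0$-measurable variables $X^k\to X$ in $L^2$. Let $v^k$ be the optimal controls, extended by zero before $t_k$, and let $u_k\in\overline{\mathcal S}$ be given by Step 3.

Proposition 4.1 and Lemma 2.1(c) give $J(t,X;v^k)-V(t_k,X^k)\to0$. Hence $J(t,X;v^k)\to V(t,X)$. Uniform convexity gives $v^k\to v$ in $L^2(t,T;L^2)$, so the optimal states converge at every $s>t$.

By the continuity of $DV$, every limit point of $(u_k)$ satisfies (6.7) for $s\in(t,T)$. Compactness and the uniqueness in Step 3 show that $U(t_k,\cdot,m_k)\to U(t,\cdot,m)$ locally in $C^2$.

**Step 5. Identification.** Let $X$ and $X'$ have laws $m$ and $m'$, and let $\vartheta$ be uniform on $[0,1]$ and independent of them. Then $X+\mathbf 1_{\{\vartheta<\theta\}}(X'-X)$ has law $m_\theta=(1-\theta)m+\theta m'$. Integrating $DV$ along the segment between two such variables gives
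$$V(t,m_{\theta+h})-V(t,m_\theta)=h\int_0^1\mathbb E\big[D_xU(t,X+r(X'-X),m^{h,r})\cdot(X'-X)\big]dr.$$
Here the intermediate laws $m^{h,r}$ tend to $m_\theta$ as $h\to0$, uniformly in $r$. Thus
$$\frac d{d\theta}V(t,m_\theta)=\int U(t,x,m_\theta)\,d(m'-m)(x),$$
so $U$ is a linear functional derivative.

Finally, let $m^\epsilon$ be the law of $X+\epsilon\eta N$. We have $\langle DV(t,X),\eta N\rangle=0$, and Gaussian integration by parts gives
$$\langle DV(t,X+\epsilon\eta N),\eta N\rangle=\epsilon\,\mathbb E\operatorname{tr}\big(\eta\eta^\top D_x^2U(t,X+\epsilon\eta N,m^\epsilon)\big).$$
Dominated convergence proves the second identity in (4.3). ∎

### 6.4 Proof of Statements in Section 5

**Proof of Theorem 5.1(b).**

**Part 1. $\Phi\le V$.** On an interval where the control is a fixed random variable $\alpha$, Lemma 2.3 and (5.1) give
$$\frac d{ds}\Phi(s,X_s)+L(s,X_s,\alpha)=L(s,X_s,\alpha)+\langle D\Phi,\alpha\rangle-\mathcal H(s,X_s,D\Phi)\ge0. \tag{6.8}$$
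By continuity at $T$, $\Phi(t,X)\le J(t,X;v)$ for all step controls $v$. These are dense among controls: on each interval of a fine uniform partition, use the average of $v$ over the preceding interval, and on the first interval use a point of $K$. Since $J$ is continuous in $v$, we obtain $\Phi\le V$.

**Part 2. $\Phi\ge V$.** Fix $(t,X)$ and $\epsilon>0$. Consider pairs $(b,v)$, with $v$ a control on $[t,b]$, such that
$$\int_t^sL(r,X_r,v_r)\,dr+\Phi(s,X_s)\le\Phi(t,X)+\epsilon(s-t)\qquad(t\le s\le b). \tag{6.9}$$
Order these pairs by extension.

Every chain has an upper bound. Indeed, let its endpoints increase to $b_*$, and let $v$ be the union of its controls. For $s_0<s<b_*$, put $I(s)=\int_{s_0}^s\|v_r\|^pdr$. By A(ii), (6.9) and the lower bound on $\Phi$,
$$\gamma I(s)\le C_{s_0}+C\sup_{s_0\le r\le s}\|X_r\|^p\le C'_{s_0}+C'(b_*-s_0)^{p-1}I(s),$$
where $C'$ does not depend on $s_0$. For $s_0$ close to $b_*$, this bounds $I(s)$ uniformly in $s$. So $v$ is a control on $[t,b_*]$, and (6.9) holds at $b_*$ by continuity.

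By Zorn's lemma there is a maximal pair $(b,v)$. Suppose $b<T$. By Lemma 2.1, the minimum defining $\mathcal H(b,X_b,D\Phi(b,X_b))$ is attained at a $\sigma(X_b)$-measurable $\alpha$. Continue the control with $\alpha$. The expression in (6.8) is continuous and vanishes at $s=b$. Hence (6.9) persists beyond $b$, which contradicts maximality.

Therefore $b=T$ and $V(t,X)\le\Phi(t,X)+\epsilon T$. Let $\epsilon\to0$. ∎
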